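# OVERFITTING OF THRESHOLD CLASSIFIERS: EXACT VALUES IN NEARLY CUBIC TIME AND HIGH PRECISION IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the combinatorial theory of overfitting, a learning algorithm is assessed by averaging over all splits of $L$ objects into a training and a testing sample. For empirical risk minimization over one-dimensional thresholds, Ishkina computed the probability of overfitting and the complete cross-validation in $O(L^5)$ operations. We compute them exactly in $O(L^3\log^2L)$ operations, together with the whole joint distribution of the training and testing errors. We then give a deterministic algorithm that finds this distribution with total error at most $\eta$ in $O(L\log^4L\,\log^5(L/\eta))$ operations on numbers of $O(\log(L/\eta))$ bits. For polynomially small $\eta$ this is optimal up to logarithmic factors. Both results hold for arbitrary labels, repeated feature values, any size of the training sample and any fixed order of breaking ties.

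**Keywords:** empirical risk minimization, combinatorial theory of overfitting, probability of overfitting, complete cross-validation, threshold classifier, random walk, computational complexity.

**Mathematics Subject Classification:** 68Q32, 68Q25, 60C05

## 1. Introduction

Suppose that $L$ objects and a finite family of classifiers are fixed, and that we know which classifier errs on which object. A training sample of a given size is drawn uniformly at random, a classifier with the fewest training errors is selected, and it is tested on the remaining objects. We ask how large its testing error is on average, and how often the testing error rate exceeds the training error rate by $\varepsilon$. Both quantities are sums with exponentially many terms.

The Vapnik–Červonenkis inequality [1] bounds the second quantity from above, usually with a large loss. Vorontsov [2] obtained exact formulae for model families, including monotone and unimodal chains. For threshold classifiers with arbitrary labels, Guz [3] gave a polynomial procedure for upper and lower bounds on the complete cross-validation. Ishkina [4] computed both quantities exactly in $O(L^5)$ operations by counting lattice paths, and Ishkina and Vorontsov [5] extended the method to the expected overfitting. To avoid the cost of this calculation, a learned surrogate was proposed in [6]. We know of no earlier bound better than $O(L^5)$ for the problem of [4].

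We prove two results.

* The joint distribution of the training and testing errors can be found **exactly in $O(L^3\log^2L)$ operations** (Theorem 1). The bound improves to $O(L^2(m_*+1)\log^2L)$ if the best threshold makes $m_*$ errors.
* The same distribution can be found deterministically, **with total error at most $\eta$, in $O(L\log^4L\,\log^5(L/\eta))$ operations** (Theorem 4).

The first result combines the decomposition into left and right sequences from [4] with divide and conquer and fast polynomial multiplication. That device is folklore for counting paths under a staircase. A closely related recursion is used in [7], and Fourier methods for boundary crossing probabilities are developed in [8], [9].

The second result rests on the structure of the problem. We discard the classifiers that are almost never selected, and the numbers of errors of the remaining ones satisfy a Hölder condition with exponent $1/2$. We show that all path distributions are then close to one space of polylogarithmic dimension, and that polylogarithmically many Fourier coefficients suffice to fix the size of the training sample. Two of the tools are borrowed: piecewise polynomials on a geometric mesh come from the finite element method [10], and the effective sparsity of Fourier transforms of sums of independent variables was exploited in [11].

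### 1.1. Main definitions

We mostly follow the notation of [4]. Let $\mathbb X$ be a set of $L\ge2$ objects, and let $\mathbb A=\{a_0,\dots,a_P\}$ be classifiers with distinct error vectors. The number of errors of $a$ on $X\subseteq\mathbb X$ is denoted by $n(a,X)$, and $M_p=n(a_p,\mathbb X)$. Square brackets around a condition denote its indicator. The binomial coefficient $C_n^j$ is zero unless $0\le j\le n$.

Fix $1\le l<L$ and put
$$\rho=l/L,\qquad \sigma^2=\rho(1-\rho).$$
The symbols $\mathsf P$ and $\mathsf E$ refer to a uniformly random training sample $X\subset\mathbb X$ of size $l$, with testing sample $\bar X=\mathbb X\setminus X$. The *overfitting* of $a$ is $\delta(a,X)=n(a,\bar X)/(L-l)-n(a,X)/l$. For a learning algorithm $\mu\colon X\mapsto\mu X\in\mathbb A$, the *probability of overfitting*, the *complete cross-validation* and the *expected overfitting* are
$$Q_\varepsilon=\mathsf P[\delta(\mu X,X)\ge\varepsilon],\qquad CCV=\frac{\mathsf E\,n(\mu X,\bar X)}{L-l},\qquad EOF=\mathsf E\,\delta(\mu X,X).$$

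**Definition 1.** Fix integers $c_0,\dots,c_P\in[-L,L]$ and a strict linear order $\succ$ on $\{0,\dots,P\}$. The *penalized algorithm* maps any $X\subseteq\mathbb X$ to $a_p$, where $p$ is the $\succ$-greatest minimizer of $n(a_p,X)+c_p$. If all $c_p=0$, it is called *empirical risk minimization* (ERM).

**Example 1.** The pessimistic ERM of [4] resolves ties in favour of the largest testing error, and then of the largest index. It is the ERM whose order $\succ$ is the lexicographic order of the pairs $(M_p,p)$.

Overfitting maximization selects a classifier with the largest $\delta(a_p,X)$. Since $\delta(a_p,X)$ is a positive multiple of $\rho M_p-n(a_p,X)$, this is the penalized algorithm with $c_p=-\lfloor\rho M_p\rfloor$ in which a larger fractional part of $\rho M_p$ has priority.

### 1.2. Direct sequences of classifiers

Let $G_p$ be the set of objects on which exactly one of $a_p,a_{p+1}$ errs.

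**Definition 2** ([4]). The family $\mathbb A$ is a *direct sequence* if $G_0,\dots,G_{P-1}$ are pairwise disjoint.

The elements of $\mathbb D=G_0\cup\dots\cup G_{P-1}$ are called *edges*, and $N=|\mathbb D|$. An edge in $G_p$ is *positive* if $a_{p+1}$ errs on it, and *negative* otherwise. Let $\alpha_p$ and $\beta_p$ be the numbers of positive and negative edges in $G_p$. The objects outside $\mathbb D$ are *neutral*. All classifiers err on $m$ of them and are correct on the other $m'$.

The rules $[x\ge\vartheta]$ on labelled points of the real line form a direct sequence. In this case the sets $G_p$ are the groups of equal points, and $\alpha_p,\beta_p$ count the labels $1$ and $0$ in a group. Our algorithms take as input $l,m,m'$, the pairs $(\alpha_p,\beta_p)$, and the data of Definition 1. For thresholds these pairs are obtained by sorting.

Let $\mathbb D_{pq}$ be the set of objects on which exactly one of $a_p,a_q$ errs. It is the union of the sets $G_j$ lying between them. Put
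$$d(p,q)=|\mathbb D_{pq}|,\qquad \Delta_{pq}=\Delta_{pq}(X)=n(a_q,X)-n(a_p,X).$$
For $p<q$, the quantity $\Delta_{pq}$ is the number of positive edges in $X\cap\mathbb D_{pq}$ minus the number of negative ones.

### 1.3. Formulation of problem

For a direct sequence we seek the table
$$W(h,k)=\mathsf P\big[n(\mu X,\mathbb X)=h,\ n(\mu X,X)=k\big],\qquad 0\le k\le l,\quad 0\le h-k\le L-l. \tag{1}$$
The functionals $Q_\varepsilon$, $CCV$ and $EOF$ are the sums of its entries with the respective weights
$$\Big[\frac{h-k}{L-l}-\frac kl\ge\varepsilon\Big],\qquad \frac{h-k}{L-l},\qquad \frac{h-k}{L-l}-\frac kl .$$
These weights lie in $[-1,1]$. Hence an approximation of $W$ with $\ell^1$-error $\eta$ gives all three functionals within $\eta$, simultaneously for all $\varepsilon$.

## 2. Reduction to left and right sequences

The first statement below is the decomposition from [4], written for penalized algorithms. Put $\gamma_{pq}=c_p-c_q+[q\succ p]$ and $m_*=\min_q n(a_q,\mathbb D)$.

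**Lemma 1.** *Let $X\subseteq\mathbb X$ and $0\le p\le P$. Put $t=|X\cap\mathbb D|$, $e=n(a_p,X\cap\mathbb D)$ and $s=\Delta_{p0}+\Delta_{pP}$.*

1. *We have $\mu X=a_p$ if and only if $\Delta_{pq}\ge\gamma_{pq}$ for all $q$. The conditions with $q<p$ depend only on $X\cap\mathbb D_{p0}$, and those with $q>p$ only on $X\cap\mathbb D_{pP}$.*
2. *The identity $t=2e+s$ holds.*
3. *If $\mu$ is an ERM and $\mu X=a_p$, then $e\le m_*$.*

*Proof.* The first statement follows from Definition 1, since all compared values are integers. Each edge is an error of exactly one of $a_0,a_P$, so $t=(e+\Delta_{p0})+(e+\Delta_{pP})$. Finally, for an ERM we have $e\le n(a_q,X\cap\mathbb D)\le n(a_q,\mathbb D)$ for every $q$. □

## 3. Exact calculation

Put $K=1+\min\{l,m_*\}$ for an ERM, and $K=l+1$ for other penalized algorithms. On every training sample the selected classifier has $e<K$. We work with polynomials in $u,w,w^{-1}$ modulo $u^K$. Arithmetic operations are counted over $\mathbb C$, where the fast Fourier transform (FFT) multiplies polynomials of degree $n$ in $O(n\log n)$ operations. The binomial coefficients are tabulated once, in $O(L^2)$ operations.

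### 3.1. Counting paths above a barrier

Define
$$\mathcal R_p(u,w)=\sum_{Z\subseteq\mathbb D_{pP}}\big[\Delta_{pq}(Z)\ge\gamma_{pq}\text{ for all }q>p\big]\,u^{n(a_p,Z)}\,w^{\Delta_{pP}(Z)} .$$
Define $\mathcal L_p$ in the same way, with $0$ in place of $P$ and with $q<p$.

**Lemma 2.** *Each of $\mathcal L_p,\mathcal R_p$ can be found modulo $u^K$ in $O(LK\log^2L)$ operations.*

*Proof.* By symmetry it suffices to treat $\mathcal R_p$. List the edges of $G_p,G_{p+1},\dots$ in this order as $x_1,x_2,\dots$. Put $\tau_j=1+w$ if $a_p$ is correct on $x_j$, and $\tau_j=1+uw^{-1}$ otherwise. Put $\gamma_j=\gamma_{pq}$ if $j=d(p,q)$ for some $q>p$, and $\gamma_j=-\infty$ otherwise. Let $\Phi_j$ be the linear map that multiplies by $\tau_j$ and then deletes the terms whose $w$-exponent is below $\gamma_j$. Then $\mathcal R_p=\Phi_{d(p,P)}\cdots\Phi_1(1)$.

We describe how to apply to a polynomial $f$ the maps $\Phi_j$ with $j$ in an interval $\mathcal I$ of $n$ indices. For $n=1$ this is done directly. Otherwise let $\Gamma=\max_{j\in\mathcal I}\gamma_j$ and write $f=f_-+f_0+f_+$, where the three parts have $w$-exponents in
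$$(-\infty,\Gamma-n),\qquad[\Gamma-n,\Gamma+n),\qquad[\Gamma+n,\infty).$$
If $\Gamma=-\infty$, then $f=f_+$. One step changes an exponent by at most one. Hence everything arising from $f_-$ is deleted by the time the barrier $\Gamma$ is reached, and nothing arising from $f_+$ is deleted. The image of $f_+$ is therefore its product with
$$\prod_{j\in\mathcal I}\tau_j=(1+w)^\alpha(1+uw^{-1})^\beta,\qquad\alpha+\beta=n,$$
which can be written out modulo $u^K$ in $O(nK)$ operations. We pass $f_0$ recursively through the first half of $\mathcal I$, pass the result through the second half, and add the image of $f_+$.

The $w$-exponents of each recursive argument lie in an interval of length at most $4n$. So every call with $n$ indices handles polynomials with $O(nK)$ coefficients, and costs $O(nK\log L)$ apart from its recursive calls. Each of the $O(\log L)$ levels of the recursion thus costs $O(LK\log L)$. □

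### 3.2. The exact algorithm and its complexity

**Theorem 1.** *For every direct sequence and every penalized algorithm, the table $W$, and hence $Q_\varepsilon$, $CCV$ and $EOF$, can be computed exactly in*
$$O(L^2K\log^2L)\subseteq O(L^3\log^2L)$$
*arithmetic operations. The bit complexity is $O(L^3K\log^2L)$.*

*Proof.* Let $D_p(e,s)$ be the coefficient of $u^ew^s$ in $\mathcal L_p\mathcal R_p$. By Lemma 1, it counts the subsets of $\mathbb D$ on which $a_p$ is selected, errs $e$ times and is correct $e+s$ times. We now add the neutral objects. The number of training samples with $\mu X=a_p$ and $n(a_p,X)=k$ equals
$$\sum_{e=0}^{K-1}C_m^{k-e}\ \operatorname{coef}_{v^{l-k}}\Big((1+v)^{m'}\sum_sD_p(e,s)\,v^{e+s}\Big). \tag{2}$$
For fixed $p$, the product $\mathcal L_p\mathcal R_p$ and the $K$ products in (2) cost $O(LK\log L)$. The sums (2) for all $k$ cost $O(LK)$. Adding them over the indices $p$ with $M_p=h$ gives $C_L^l\,W(h,k)$. There are at most $L+1$ indices $p$, so Lemma 2 yields the first bound.

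All coefficients involved count subsets of $\mathbb X$, so they are integers in $[0,2^L]$. By Kronecker substitution, a product of our polynomials with $O(nK)$ coefficients reduces to a product of integers with $O(nKL)$ bits. By [12] this takes $O(nKL\log L)$ bit operations, which gives the second bound. □

**Example 2.** Let $L=P=3$, and let the edges be negative, positive, negative. Then $(M_0,\dots,M_3)=(2,1,2,1)$, and the pessimistic order is $2\succ0\succ3\succ1$. The products $\mathcal L_p\mathcal R_p$ for $p=0,1,2,3$ are
$$w+u,\qquad w^2,\qquad 1+w,\qquad w+w^2+uw .$$
Their eight monomials correspond to the eight subsets of $\mathbb X$. For $l=2$ we keep those with $2e+s=2$ and obtain $W(2,1)=1/3$ and $W(1,0)=2/3$.

## 4. Approximation of the path distributions

From now on $\mu$ is an ERM, so that $\gamma_{pq}\in\{0,1\}$. We fix an integer $b$ with $1\le b\le L$, which controls the precision. A quantity is called *negligible* if its modulus is at most $L^C\mathrm e^{-b}$ for an absolute constant $C$. All such estimates below are uniform in the indices and parameters, so a sum of $L^{O(1)}$ of these quantities is again negligible.

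### 4.1. Reduction to flat sequences

Let $\mathsf P_\rho$ and $\mathsf E_\rho$ refer to the random set $X$ that contains each object independently with probability $\rho$. Write $B_n(j)=C_n^j\rho^j(1-\rho)^{n-j}$. Conditioning $\mathsf P_\rho$ on $|X|=l$ gives $\mathsf P$. Since $l$ is the mode of $B_L$,
$$\mathsf P_\rho[|X|=l]=B_L(l)\ge\frac1{L+1}. \tag{3}$$

Put
$$\omega(n)=\sqrt{2b\sigma^2n}+b .$$
This function is positive, increasing and concave. If $\xi$ is a sum of $n$ independent indicators of mean $\rho$, taken with fixed signs, then Bernstein's inequality [13, Section 2.8] gives
$$\mathsf P_\rho\big[|\xi-\mathsf E_\rho\xi|>\omega(n)\big]\le2\mathrm e^{-b}. \tag{4}$$
Therefore the event
$$\mathcal E=\big\{|\Delta_{pq}-\rho(M_q-M_p)|\le\omega(d(p,q))\text{ for all }p,q\big\}$$
fails with negligible probability under $\mathsf P_\rho$ and, by (3), under $\mathsf P$.

**Definition 3.** A direct sequence is *flat* if $\rho|M_p-M_q|\le2\omega(d(p,q))$ for all $p,q$.

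**Lemma 3.** *In $O(L\log L)$ operations one can find a nonempty flat subsequence of $\mathbb A$ such that the ERM over it, with the inherited order $\succ$, has a table $W$ at negligible $\ell^1$-distance from the original one.*

*Proof.* Mark $a_p$ if there are $q$ and $0\le j\le\lceil\log_2L\rceil$ such that
$$d(p,q)\le2^j,\qquad \rho(M_p-M_q)>\omega(2^j).$$
For each $j$ this requires the minima of $M_q$ over a sliding window, which are found in $O(L)$ operations. Delete all marked classifiers. A classifier with the least $M_p$ remains. The remaining ones form a direct sequence with unchanged distances $d$; some edges may become neutral.

Given two remaining classifiers, take the least $j$ with $2^j\ge d(p,q)$. Then $\rho|M_p-M_q|\le\omega(2^j)\le2\omega(d(p,q))$, so the subsequence is flat.

On $\mathcal E$, a marked $a_p$ satisfies $\Delta_{pq}<0$ for the corresponding $q$, so it does not minimize the training error. The two algorithms therefore agree on $\mathcal E$. □

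We now assume that the sequence is flat, and all notation refers to it. Then
$$|\Delta_{pq}|\le3\omega(d(p,q))\quad\text{on }\mathcal E. \tag{5}$$

### 4.2. A recurrence for the weighted paths

For $|\theta|\le\pi/2$ and $y\in\mathbb Z$ define
$$f_{pq}(y)=\mathsf E_\rho\Big(\mathrm e^{\mathrm i\theta|X\cap\mathbb D_{pq}|}\,[\Delta_{pq}=y]\,\big[\Delta_{pj}\ge\gamma_{pj}\text{ for all }j\text{ from }p\text{ to }q\big]\Big).$$
The dependence on $\theta$ is suppressed. This function is supported in $[0,L]$, and $\|f_{pq}\|_2\le\|f_{pq}\|_1\le1$. The function $f_{pp}$ is the indicator of $\{0\}$.

Reversing the sequence exchanges positive and negative edges and preserves flatness. We therefore give the constructions and proofs for $q\ge p$ only.

On $\ell^2(\mathbb Z)$ let $(Uf)(y)=f(y-1)$, and let $\Pi_{pq}$ be multiplication by $[y\ge\gamma_{pq}]$. By independence,
$$f_{p,q+1}=\Pi_{p,q+1}T_qf_{pq},\qquad T_q=(1-\rho+\rho\mathrm e^{\mathrm i\theta}U)^{\alpha_q}(1-\rho+\rho\mathrm e^{\mathrm i\theta}U^{-1})^{\beta_q}. \tag{6}$$
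Both $T_q$ and $\Pi_{pq}$ have norm at most one.

For a set $S$ of $\alpha$ positive and $\beta$ negative edges put
$$\chi_S(\theta,\varphi)=\big(1-\rho+\rho\mathrm e^{\mathrm i(\theta+\varphi)}\big)^{\alpha}\big(1-\rho+\rho\mathrm e^{\mathrm i(\theta-\varphi)}\big)^{\beta},\qquad|\varphi|\le\pi.$$
By Parseval's identity, $\|T_q\|=\max_\varphi|\chi_{G_q}(\theta,\varphi)|$.

**Lemma 4.** *If $n=\alpha+\beta$ satisfies $\sigma^2n\ge200b$, and $|\alpha-\beta|\le4\omega(n)/\rho+2$, then*
$$|\chi_S(\theta,\varphi)|\le\exp\big(-\sigma^2n\max\{\theta^2,\varphi^2\}/20\big). \tag{7}$$
*Moreover, for all $p\ne q$ and all $y$,*
$$\mathsf P_\rho[\Delta_{pq}=y]\le(\sigma^2d(p,q))^{-1/2}. \tag{8}$$

*Proof.* We have $|1-\rho+\rho\mathrm e^{\mathrm i\psi}|^2=1-2\sigma^2(1-\cos\psi)$, and hence
$$|1-\rho+\rho\mathrm e^{\mathrm i\psi}|\le\exp(-\sigma^2(1-\cos\psi)).$$
We also use $1-\cos\psi\ge2\psi^2/\pi^2$ for $|\psi|\le\pi$.

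Since $\sigma^2\le\min\{\rho,1/4\}$, the first assumption gives $\omega(n)/\rho\le0.105\,n$ and $n\ge800$. Thus $|\alpha-\beta|\le n/2$, so $\alpha,\beta\ge n/4$ and
$$|\chi_S|\le\exp\big(-\tfrac12\sigma^2n(1-\cos\theta\cos\varphi)\big).$$
If $|\varphi|\le\pi/2$, both cosines lie in $[0,1]$, and $1-\cos\theta\cos\varphi\ge\max\{1-\cos\theta,1-\cos\varphi\}$. Otherwise $1-\cos\theta\cos\varphi\ge1$. In both cases it is at least $\max\{\theta^2,\varphi^2\}/\pi^2$. As $2\pi^2<20$, this proves (7).

By Fourier inversion, the probability in (8) is at most
$$\frac1{2\pi}\int_{\mathbb R}\exp\big(-2\sigma^2d(p,q)\varphi^2/\pi^2\big)\,d\varphi=\sqrt{\pi/8}\;(\sigma^2d(p,q))^{-1/2}.\qquad\square$$

### 4.3. Smoothness away from the barrier

In a flat sequence, a path that ends high above the barrier is unlikely to have been near it recently. Its last steps are then unconstrained, and they smooth its distribution.

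**Lemma 5.** *Let $Y\ge150b$. For all $p,q,\theta$ there is a continuous function $\Psi$ on $[-\pi,\pi]$ such that*
$$|\Psi(\varphi)|\le\exp\Big(-\frac{Y^2\max\{\theta^2,\varphi^2\}}{2000\,b}\Big) \tag{9}$$
*and the difference $f_{pq}(y)-\frac1{2\pi}\int_{-\pi}^{\pi}\Psi(\varphi)\mathrm e^{-\mathrm iy\varphi}d\varphi$ is negligible for every integer $y\ge Y$.*

*Proof.* Put $n=\lfloor Y^2/(72b\sigma^2)\rfloor$. Then
$$3\omega(n)\le Y/2+3b<Y,\qquad \sigma^2n\ge\frac{Y^2}{100b}\ge200b. \tag{10}$$
If $d(p,q)\le n$, then $\Delta_{pq}<Y$ on $\mathcal E$ by (5), and we take $\Psi=0$.

Otherwise let $q'$ be the least index in $(p,q]$ with $d(q',q)\le n$. On $\mathcal E\cap\{\Delta_{pq}\ge Y\}$, every $j$ with $q'\le j\le q$ satisfies
$$\Delta_{pj}=\Delta_{pq}-\Delta_{jq}\ge Y-3\omega(n)>0,$$
and hence $\Delta_{pj}\ge1\ge\gamma_{pj}$. Define $f^\circ$ as $f_{pq}$, but with the conditions for these $j$ omitted. For $y\ge Y$, the difference $|f_{pq}(y)-f^\circ(y)|$ is at most the probability that $\mathcal E$ fails. We take $\Psi(\varphi)=\sum_yf^\circ(y)\mathrm e^{\mathrm iy\varphi}$. It remains to prove (9).

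Put $g=|G_{q'-1}|$ and $n'=n-d(q',q)$. By the choice of $q'$ we have $0\le n'<g$. Form a set $S$ of $n$ edges by adding to $\mathbb D_{q'q}$ exactly $\lfloor n'\alpha_{q'-1}/g\rfloor$ positive and $\lceil n'\beta_{q'-1}/g\rceil$ negative edges of $G_{q'-1}$. By flatness and the concavity of $\omega$, the numbers of positive and negative edges of $S$ differ by at most
$$|M_q-M_{q'}|+\frac{n'}g|M_{q'}-M_{q'-1}|+2\ \le\ \frac2\rho\Big(\omega(n)+\frac{n'}g\,\omega(g)\Big)+2\ \le\ \frac{4\omega(n)}\rho+2 .$$

The conditions retained in $f^\circ$ involve only $\mathbb D_{p,q'-1}$, which is disjoint from $S$. By independence, $\Psi(\varphi)$ equals $\chi_S(\theta,\varphi)$ times the expectation of a variable of modulus at most one. Now (9) follows from (7) and (10). □

Put $Y_0=150b$. Let $H=2^JY_0$, where $J\ge0$ is the least integer for which $H>3\omega(L)$. Split $[0,H)$ into the intervals
$$[0,Y_0),\quad[Y_0,2Y_0),\quad[2Y_0,4Y_0),\quad\dots,\quad[H/2,H).$$
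Let $V\subset\ell^2(\mathbb Z)$ consist of the functions that vanish outside $[0,H)$ and agree on each of these intervals with a polynomial of degree less than $Y_0$. On the first interval this is no restriction. Since $b\le L$,
$$H=O(\omega(L))=O(\sqrt{Lb}),\qquad r:=\dim V=(J+1)Y_0=O(b\log L). \tag{11}$$

Let $\Lambda$ be the orthogonal projection onto $V$. We replace (6) by the $r$-dimensional recurrence
$$\tilde f_{pp}=f_{pp},\qquad\tilde f_{p,q+1}=\Lambda\Pi_{p,q+1}T_q\tilde f_{pq}. \tag{12}$$

**Theorem 2.** *For a flat sequence, $\|f_{pq}-\tilde f_{pq}\|_2$ is negligible for all $p,q$ and $|\theta|\le\pi/2$.*

*Proof.* We first show that $f_{pq}$ is at negligible distance from $V$. By (5), it is negligible on $[H,\infty)$. On $[0,Y_0)$ it is represented exactly.

On an interval $[Y,2Y)$ of the partition we apply Lemma 5. By (9), the part of the integral with $|\varphi|>50b/Y$ contributes at most $\mathrm e^{-b}$. In the other part write
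$$\mathrm e^{-\mathrm iy\varphi}=\mathrm e^{-3\mathrm iY\varphi/2}\,\mathrm e^{-\mathrm ix},\qquad x=(y-3Y/2)\varphi,\quad|x|\le25b .$$
Replace $\mathrm e^{-\mathrm ix}$ by its Taylor polynomial of degree $Y_0-1$. The error is at most
$$(25b)^{Y_0}/Y_0!\le(\mathrm e/6)^{150b}\le\mathrm e^{-b}.$$
Since $|\Psi|\le1$, integration gives a polynomial in $y$ of degree less than $Y_0$ that differs negligibly from $f_{pq}$ on $[Y,2Y)$. Only $O(L)$ points $y$ are involved in total, so $\|(1-\Lambda)f_{pq}\|_2$ is negligible.

Subtracting (12) from (6) gives
$$f_{p,q+1}-\tilde f_{p,q+1}=(1-\Lambda)f_{p,q+1}+\Lambda\Pi_{p,q+1}T_q(f_{pq}-\tilde f_{pq}).$$
The operator in the last term has norm at most one. Hence $\|f_{pq}-\tilde f_{pq}\|_2\le\sum_{j=p+1}^q\|(1-\Lambda)f_{pj}\|_2$, which is negligible. □

### 4.4. Decay at high frequencies

**Theorem 3.** *Suppose that the sequence is flat, $|\theta|\le\pi/2$ and $\sigma^2N\theta^2\ge3\cdot10^6\,b^3$. Then $\min\{\|f_{p0}\|_2,\|f_{pP}\|_2\}$ is negligible for every $p$.*

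*Proof.* By symmetry assume $d(p,P)\ge N/2$. Put
$$Y=\lceil250b/|\theta|\rceil,\qquad n_0=9Y^2/\sigma^2 .$$
Then $150b\le Y\le252b/|\theta|$. Since $36\cdot252^2<3\cdot10^6$, we have $d(p,P)\ge2bn_0$.

Suppose first that $|G_q|\ge n_0$ for some $q\ge p$. By flatness, (7) applies to $G_q$ and gives $\|T_q\|\le\exp(-9Y^2\theta^2/20)\le\mathrm e^{-b}$. By (6), $\|f_{pP}\|_2\le\mathrm e^{-b}$.

Otherwise we can choose, one after another, indices $p=q_0<q_1<\dots<q_b\le P$ with $n_0\le d(q_{j-1},q_j)<2n_0$. Taking absolute values in (6) and iterating, we get
$$|f_{pq'}(y)|\le\sum_x|f_{pq}(x)|\,\mathsf P_\rho[\Delta_{qq'}=y-x],\qquad p\le q\le q'. \tag{13}$$
Together with (8), this gives $|f_{pq_j}(y)|\le\|f_{pq_{j-1}}\|_1/(3Y)$ for all $y$. We use this bound for $0\le y<Y$. For $Y\le y\le L$ we use Lemma 5 instead. The right side of (9) is at most $\mathrm e^{-b}$ for all $\varphi$, so these values of $f_{pq_j}$ are negligible. Consequently
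$$\|f_{pq_j}\|_1\le\tfrac13\|f_{pq_{j-1}}\|_1+\zeta$$
with one negligible $\zeta$ for all $j$. Using (13) once more, we obtain $\|f_{pP}\|_2\le\|f_{pP}\|_1\le\|f_{pq_b}\|_1\le3^{-b}+\frac32\zeta$. □

## 5. Algorithm of nearly linear complexity

We now recover $W$. Let $\mathcal H$ be the set of values $M_p$ in the flat sequence. For $h\in\mathcal H$ put
$$F_h^\theta=\sum_{p:\,M_p=h}f_{p0}*f_{pP},\qquad\tilde F_h^\theta=\sum_{p:\,M_p=h}\tilde f_{p0}*\tilde f_{pP}, \tag{14}$$
where $*$ is convolution on $\mathbb Z$. Let $R=\lceil\omega(N)\rceil$, let $\theta_\kappa=\pi\kappa/(2R+1)$ for integers $|\kappa|\le R$, and put
$$\Theta=\big\{\theta_\kappa:\ \sigma^2N\kappa^2\le10^6\,b^3(2R+1)^2\big\}.$$
The neutral objects enter through the function
$$g^\theta(y)=\sum_{\substack{t+2j=y\\ |t-\rho N|\le R,\ |j-\rho m|\le\omega(L)}}\mathrm e^{-\mathrm i\theta t}\,B_m(j)\,B_{m'}(l-t-j). \tag{15}$$
It satisfies $\|g^\theta\|_1\le1$ and is supported in an interval of length $O(H)$ that does not depend on $\theta$. For $(h,k)$ in the range (1) with $h\in\mathcal H$ define
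$$\tilde W(h,k)=\frac1{(2R+1)B_L(l)}\operatorname{Re}\sum_{\theta\in\Theta}\sum_s\tilde F_h^\theta(s)\,g^\theta(2k+s). \tag{16}$$
All other entries of $\tilde W$ are zero.

**Lemma 6.** *For a flat sequence, $\|\tilde W-W\|_1$ is negligible.*

*Proof.* Put
$$E_h(t,s)=\sum_{p:\,M_p=h}\mathsf P_\rho\big[\mu X=a_p,\ |X\cap\mathbb D|=t,\ \Delta_{p0}+\Delta_{pP}=s\big].$$
By Lemma 1 and independence, $F_h^\theta(s)=\sum_tE_h(t,s)\mathrm e^{\mathrm i\theta t}$, and $E_h(t,s)=0$ unless $t\equiv s\pmod2$. If $X$ contains $j$ of the $m$ neutral errors, the selected classifier makes $(t-s)/2+j$ training errors. Hence
$$B_L(l)\,W(h,k)=\sum_s\ \sum_{t+2j=2k+s}E_h(t,s)\,B_m(j)\,B_{m'}(l-t-j). \tag{17}$$
By (4), restricting $t$ and $j$ as in (15) changes the right side by at most $4\mathrm e^{-b}$.

For $t\equiv s\pmod2$, the orthogonality of the roots of unity gives
$$\frac1{2R+1}\sum_{|\kappa|\le R}\mathrm e^{-\mathrm i\theta_\kappa t}F_h^{\theta_\kappa}(s)=\sum_{t'\equiv t\ (\mathrm{mod}\ 4R+2)}E_h(t',s). \tag{18}$$
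If $|t-\rho N|\le R$, every $t'\ne t$ on the right has $|t'-\rho N|>R$. By (4), the expression (18) then differs from $E_h(t,s)$ by at most $2\mathrm e^{-b}$.

We now use $\|f*f'\|_\infty\le\|f\|_2\|f'\|_2$ and the fact that all $f_{pq}$ and $\tilde f_{pq}$ have norm at most one. If $\theta_\kappa\notin\Theta$, Theorem 3 applies and $\|F_h^{\theta_\kappa}\|_\infty$ is negligible. For the other frequencies, Theorem 2 shows that $\|F_h^\theta-\tilde F_h^\theta\|_\infty$ is negligible.

So we may substitute (18) into the restricted sum (17), drop the frequencies outside $\Theta$, and replace $F$ by $\tilde F$, all with negligible error. Taking real parts and dividing by $B_L(l)$ gives (16). By (3), the error in each entry remains negligible, and there are at most $(L+1)^2$ entries. □

Running (12) separately for each $p$ would take quadratic time, because the barrier $\gamma_{pq}=[q\succ p]$ depends on $p$. We avoid this by processing the indices in decreasing order $\succ$. The barrier then changes in only one place from one index to the next.

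Fix a real orthonormal basis $\phi_1,\dots,\phi_r$ of $V$. On $[0,Y_0)$ take the indicators of points, with $\phi_1$ the indicator of $\{0\}$. On each other interval take the normalized discrete Chebyshev polynomials [14, Section 2.8]. Let $A_q$ be the matrix of $\Lambda T_q$ on $V$. The projection $\Pi_{p,q+1}$ fixes every basis vector, except that it annihilates $\phi_1$ when $q+1\succ p$. Hence the matrix of the step (12) is $A_q$, with its first row replaced by zeros if $q+1\succ p$.

**Algorithm 1.** Approximation of the joint distribution of errors.

*Input:* a direct sequence, the order $\succ$, the parameters $l$ and $b$. *Output:* the nonzero entries of $\tilde W$.

1. Replace the sequence by the flat subsequence of Lemma 3.
2. Tabulate the basis, the matrices of $\Lambda U^y$ on $V$ for $|y|<H$, and all convolutions $\phi_i*\phi_j$.
3. For every $\theta\in\Theta$:
   * (a) Compute $A_0,\dots,A_{P-1}$ and put them in the leaves of a balanced binary tree. In each node store the product of its leaves, with larger indices on the left.
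   * (b) Go through the indices $p$ in decreasing order $\succ$. Compute $\tilde f_{pP}=A_{P-1}\cdots A_p\phi_1$ from the current tree. Then, if $p\ge1$, set the first row of $A_{p-1}$ to zero and recompute its ancestors.
   * (c) Repeat (a) and (b) for the reversed sequence to obtain all $\tilde f_{p0}$.
   * (d) Compute $g^\theta$ and all $\tilde F_h^\theta$, and add the terms with this $\theta$ to (16).

When $p$ is reached in step 3(b), exactly the matrices $A_q$ with $q+1\succ p$ have been modified. The vector computed there is therefore the one defined by (12).

### 5.1. Complexity of the algorithm

**Theorem 4.** *Let $\mathbb A$ be any direct sequence, $\mu$ any ERM (in particular, the pessimistic one), $1\le l<L$ and $0<\eta<1$. A deterministic algorithm finds a table $\tilde W$ with $O(L\log(L/\eta))$ nonzero entries and $\|\tilde W-W\|_1\le\eta$ in*
$$O\big(L\log^4L\,\log^5(L/\eta)\big)$$
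*arithmetic operations on numbers of $O(\log(L/\eta))$ bits. This table gives $CCV$, $EOF$ and every $Q_\varepsilon$ within $\eta$. All implied constants are absolute.*

*Proof.* By Lemmas 3 and 6, the $\ell^1$-error of Algorithm 1 in exact arithmetic is at most $L^C\mathrm e^{-b}$ for an absolute $C\ge1$. Take $b=\lceil C\ln L+\ln(2/\eta)\rceil$. If $b>L$, we use Theorem 1 instead. It needs $O(L^4\log^2L)=O(Lb^3\log^2L)$ bit operations and returns $O(L^2)=O(Lb)$ entries, which we round. So assume $b\le L$. The error in exact arithmetic is then at most $\eta/2$.

*Numbers of frequencies and levels.* We claim that
$$|\Theta|=O(b^2),\qquad|\mathcal H|\,H=O(Lb). \tag{19}$$
If $\sigma^2N\le b$, then $|\Theta|\le2R+1=O(b)$. Otherwise $R=O(\sqrt{b\sigma^2N})$, and $|\Theta|\le1+O\big(R\sqrt{b^3/(\sigma^2N)}\big)=O(b^2)$.

If $\sigma^2L\le b$, then $H=O(b)$ and $|\mathcal H|\le L+1$. Otherwise $\omega(L)^2\le6b\sigma^2L\le6\rho Lb$. Flatness gives $|\mathcal H|\le1+2\omega(L)/\rho$, and (11) completes the proof of (19).

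Each $\tilde F_h^\theta$ is supported in $[0,2H)$. So for each $h$ only $O(H)$ values of $k$ give a nonzero entry in (16), and the output has $O(Lb)$ entries.

*Steps 1 and 2.* Step 1 costs $O(L\log L)$. The unnormalized discrete Chebyshev polynomials take integer values of $O(b\log L)$ bits on our intervals. Their three-term recurrence produces all these values in $O(bH)$ operations on such integers, that is, in $O(bH\log^2L)$ operations on $O(b)$-bit numbers. The two tables of step 2 are computed by direct summation in $O(r^2H^2)=O(Lbr^2)$ operations.

*Step 3, for one frequency.* The coefficients of $T_q$ as a Laurent polynomial in $U$ are found by the FFT in $O(|G_q|\log L)$ operations. The matrix $A_q$ is then a linear combination of $O(|G_q|)$ tabulated matrices, since $\Lambda U^y$ vanishes on $V$ for $|y|\ge H$. All leaves together cost $O(Lr^2)$, and the rest of the tree costs $O(Lr^3)$.

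In step 3(b), each product $A_{P-1}\cdots A_p$ splits into $O(\log L)$ stored factors, and each update affects $O(\log L)$ nodes. Steps 3(b) and 3(c) therefore cost $O(Lr^3\log L)$.

In step 3(d), for each $h$ we add up the outer products of the coordinate vectors of $\tilde f_{p0}$ and $\tilde f_{pP}$ over the indices $p$ with $M_p=h$. This costs $O(Lr^2)$ in total and expresses $\tilde F_h^\theta$ through the functions $\phi_i*\phi_j$. By (19), evaluating all $\tilde F_h^\theta$ costs $O(|\mathcal H|Hr^2)=O(Lbr^2)$. The function (15) has $O(H^2)=O(Lb)$ terms in total. For each $h$, the sums over $s$ in (16) form one correlation of sequences of length $O(H)$. With the FFT they cost $O(Lb\log L)$ for all $h$ together.

The total cost is thus $O(|\Theta|\,Lr^3\log L)=O(Lb^5\log^4L)$.

*Rounding.* All comparisons involve rationals of $O(b)$ bits or their square roots, and are made exactly. The probabilities $B_n(j)$ are obtained from floating-point tables of factorials and of powers of $\rho$ and $1-\rho$. We compute these probabilities, the normalized basis and the roots of unity with error $L^{O(1)}2^{-\lambda}$. The remaining arithmetic is done with $\lambda$ binary digits after the point. All its exact intermediate values have modulus $L^{O(1)}$.

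A stored matrix in a tree is always the rounded product of its two stored children, and its exact counterpart has norm at most one. Let $\zeta=L^{O(1)}2^{-\lambda}$ bound, in operator norm, the error of a leaf and the rounding error of one product of matrices of norm at most two. Suppose that $4L\zeta\le1$. By induction, a node with $n$ leaves has error at most $(1+\zeta)^{2n-1}-1=O(L\zeta)$, regardless of the number of updates. The same estimate holds for the vectors of step 3(b).

Outside the trees, the computation consists of a bounded number of successive stages. Each stage is a collection of sums of products, a collection of FFTs, or the final division, which is controlled by (3). Each increases errors by a factor $L^{O(1)}$. The total rounding error is therefore $L^{O(1)}2^{-\lambda}$, which is at most $\eta/2$ for a suitable $\lambda=O(b)$. □

## 6. Comparison with the known algorithms

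The table lists methods for pessimistic ERM over thresholds.

| Method | Output | Guarantee | Operations |
|---|---|---|---|
| Guz [3] | $CCV$ | upper and lower bounds | polynomial |
| Ishkina [4] | $Q_\varepsilon$, $CCV$ | exact | $O(L^5)$ |
| Monte Carlo | $Q_\varepsilon$, $CCV$ | error $\eta$ with probability $2/3$ | $O(L\eta^{-2})$ |
| Theorem 1 | the table $W$ | exact | $O(L^3\log^2L)$ |
| Theorem 4 | the table $W$ | total error at most $\eta$ | $O(L\log^4L\,\log^5(L/\eta))$ |

The exact methods handle counts of $O(L)$ bits, whereas Theorem 4 needs only $O(\log(L/\eta))$ bits per number. The surrogate of [6] has a reported mean percentage error of $2.8\%$, which is an empirical figure rather than a bound. Theorem 1 also covers the expected overfitting studied in [5] and, by Example 1, overfitting maximization.

The dependence on $L$ in Theorem 4 is optimal up to logarithmic factors.

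**Proposition 1.** *Let $L\ge4$ and $l=L-1$. A deterministic algorithm that finds $CCV$ of pessimistic ERM over thresholds with error less than $1/(2L)$ must read at least $L-3$ labels on some input.*

*Proof.* Take points $x_1<\dots<x_L$, all with label $1$. If $x_1$ is the testing object, then $a_1$ is selected and errs on it. In all other splits $a_0$ is selected and is correct. Thus $CCV=1/L$.

Now change the label of one point $x_j$ with $j\ge4$. If $x_1$ is the testing object, $a_1$ is still selected and errs. If $x_j$ is the testing object, $a_0$ is selected and errs. Thus $CCV\ge2/L$. The algorithm must distinguish the two inputs, so on the first it reads the label of every such $x_j$. □

## 7. Conclusion

We have lowered the cost of computing the probability of overfitting and the complete cross-validation of threshold classifiers exactly from $O(L^5)$ to $O(L^3\log^2L)$. For ERM, any polynomially small additive error can be achieved deterministically in nearly linear time. Both algorithms return the whole joint distribution of the training and testing errors.

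The constants and logarithmic powers in Theorem 4 are large and have not been optimized, and we make no claim about its running time in practice. It remains open whether the exact values can be found in subcubic time for arbitrary labels. It is also open whether Theorem 4 extends to overfitting maximization, where the positive and negative edges between competing classifiers need not be balanced and (7) no longer applies.
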